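\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Trans}{\mathrm{Trans}}
\newcommand{\DTIME}{\mathrm{DTIME}}
\newcommand{\NTIME}{\mathrm{NTIME}}

\title{Cut-Free Complexity-Optimal Tableaux\\ for Knowledge Bases in the Description Logic SHOIQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We present a cut-free tableau procedure that decides satisfiability of \dl{SHOIQ} knowledge bases with numbers coded in binary. It works in \textsc{NExpTime}, and in \textsc{ExpTime} on a class of inputs that contains \dl{SHIQ}, \dl{SHOQ} and \dl{SHIO}. For $N$ symbols, $m$ individuals and $\ell$-bit numbers, the two time bounds are $2^{O(N^2+\ell)}$ and $2^{O(mN^2)}\ell^{O(1)}$. We prove unconditionally that the square is necessary: for some $\varepsilon>0$, time $O(2^{\varepsilon N^2})$ suffices neither deterministically for \dl{SHI} nor nondeterministically for \dl{SHOIQ}, even with one individual. With arbitrary ABoxes, \dl{SHI} cannot be decided in time $2^{o(N^3)}$ unless $\NTIME(n^3)\subseteq\DTIME(2^{o(n^3)})$.

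\medskip
\noindent\textbf{Keywords}: description logics, tableaux, global caching, number restrictions, lower bounds.
\end{abstract}

\section{Introduction}

Ontologies written in OWL are given their meaning by description logics (DLs), and most questions about them reduce to satisfiability of a knowledge base. The DL \dl{SHI} has transitive roles, role hierarchies and inverse roles. Adding nominals (\dl{O}) and qualified number restrictions (\dl{Q}) gives \dl{SHOIQ}. Satisfiability is \textsc{NExpTime}-complete for \dl{SHOIQ} and \textsc{ExpTime}-complete for \dl{SHIQ}, \dl{SHOQ} and \dl{SHIO}~\cite{Tobies,PH,CEO}.

A tableau procedure generates only those sets of concepts that its rules reach from the input. Cuts, which guess between a concept and its complement, weaken this advantage. They are the easy way to treat inverse roles and, in the form of the choose rule, number restrictions. One therefore looks for procedures that are both cut-free and optimal in the worst case.

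Nguyen~\cite{SHI} obtained such a procedure for \dl{SHI}. His method was extended to \textsc{ExpTime} tableaux for \dl{SHIO}~\cite{SHIO} and, with numbers coded in unary, for \dl{SHIQ}~\cite{SHIQ} and \dl{SHOQ}~\cite{SHOQ}.\footnote{Footnote~2 of~\cite{SHIQ} withdraws an earlier claim for binary coding.} Binary coding was treated for \dl{ALCQI} by means of cuts~\cite{DH}, and by global caching for arithmetic modal logics without converse~\cite{KPS}. For \dl{SHOIQ}, neither the tableau procedure of~\cite{HS} nor the consequence-based calculus of~\cite{TGH} is optimal, and the tableau-based algorithm of~\cite{LLC} works in \textsc{ExpSpace}. In these works, optimality refers to the complexity class and leaves the degree of the exponent open.

We strengthen the main theorem of~\cite{SHI} in two ways. First, we give one cut-free calculus for all of \dl{SHOIQ} with binary coding (Theorem~\ref{thm:main}). It yields a \textsc{NExpTime} procedure in general and an \textsc{ExpTime} procedure for a class containing \dl{SHIQ}, \dl{SHOQ} and \dl{SHIO}. We know of no earlier \textsc{NExpTime} tableau procedure for \dl{SHOIQ}, and of no earlier cut-free \textsc{ExpTime} one for \dl{SHIQ} with binary coding.

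Second, we determine the exponent (Theorem~\ref{thm:lower}). For inputs with $N$ symbols, one individual and numbers of $O(N^2)$ bits, both procedures take time $2^{O(N^2)}$, and this is optimal up to the constant in the exponent. The deterministic lower bound holds already for \dl{SHI}. With arbitrary ABoxes the deterministic exponent becomes cubic, and we match it under a hypothesis on nondeterministic time. For \dl{SHI} itself, it is the lower bounds that are new. The nearest bound that we know, for logics of group knowledge, has a linear exponent~\cite{HalpernShore}.

We build a globally cached graph first and examine it afterwards, as Pratt does~\cite{Pratt}. Passing requirements back along inverse roles instead of guessing them is due to~\cite{GW,SHI}. We read at-most restrictions as graded boxes, as in~\cite{KSS}, and check them by integer programming, as in~\cite{DH,SHIQ}. Our nondeterministic test adapts Pratt-Hartmann's stars, colours and equations over $\mathbb N\cup\{\infty\}$~\cite{PH}, on which~\cite{LLC} also builds.

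Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:calc} presents the procedure, analyses its cost and states the theorems. Correctness is proved in Section~\ref{sec:proofs} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} concludes.

\section{Notation and Semantics of \dl{SHOIQ}}
\label{sec:prel}

A \emph{role} is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. An \emph{RBox} is a finite set of axioms $R\sqsubseteq S$ and $R\circ R\sqsubseteq R$. Let $\preceq$ be the least preorder on roles with $R\preceq S$ and $R^-\preceq S^-$ for each axiom $R\sqsubseteq S$. If $R\circ R\sqsubseteq R$ is an axiom, then $R$ and $R^-$ are \emph{transitive}. A role $S$ is \emph{simple} if there is no transitive $T\preceq S$.

We write concepts in the following negation normal form:
\[
C,D::=\top\mid\bot\mid A\mid\neg A\mid\{a\}\mid\neg\{a\}\mid C\sqcap D\mid C\sqcup D\mid\forall R.C\mid{\geq}n\,R.C\mid\forall^nS.C .
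\]
Here $A$ is a concept name, $a$ an individual and $n\geq1$. The role $S$ is simple, and so is $R$ in ${\geq}n\,R.C$ when $n\geq2$. We abbreviate ${\geq}1\,R.C$ by $\exists R.C$. The concepts $\neg A$ and $\neg\{a\}$ have no proper subconcepts.

An interpretation $\mI$ has a nonempty domain and interprets concept names by subsets, role names by binary relations and individuals by elements, not necessarily distinct. Inverses and Boolean connectives have their usual meaning, and $\{a\}^\mI=\{a^\mI\}$. An element satisfies
\begin{itemize}
\item $\forall R.C$ if all its $R$-successors are in $C^\mI$,
\item ${\geq}n\,R.C$ if at least $n$ of its $R$-successors are in $C^\mI$,
\item $\forall^nS.C$ if all but at most $n$ of its $S$-successors are in $C^\mI$.
\end{itemize}
Thus the customary ${\leq}n\,S.C$ is $\forall^nS.\neg C$, or $\forall S.\neg C$ for $n=0$, and the customary syntax translates into ours with linear growth. For a set $X$ of concepts, $X^\mI$ is the set of elements satisfying all of them.

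A \emph{knowledge base} $\KB=(\mathcal R,\mT,\mathcal A)$ consists of an RBox, a TBox and an ABox. The TBox $\mT$ is a finite set of concepts that must hold everywhere, with $C\sqsubseteq D$ standing for the normal form of $\neg C\sqcup D$. The ABox $\mathcal A$ is a finite set of assertions $a{:}C$ and $R(a,b)$; an inequality $a\neq b$ is written $a{:}\neg\{b\}$. We call $\KB$ \emph{satisfiable} if some interpretation satisfies all three parts.

Throughout, $N$ is the number of symbols of $\KB$, where each name and each number counts as one symbol. Names are numbered consecutively. We write $m$ for the number of individuals occurring anywhere in $\KB$ and assume $m\geq1$. All numbers have at most $\ell\geq1$ bits.

\begin{definition}
$\KB$ is \emph{tame} if at least one of the following holds:
\begin{enumerate}
\item[(a)] no concept $\{a\}$ is a subconcept of $\KB$;
\item[(b)] there are no subconcepts ${\geq}n\,R.C$ and $\forall^{n'}S.D$ of $\KB$ with $R^-\preceq S$.
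\end{enumerate}
\end{definition}

Knowledge bases of \dl{SHIQ} satisfy~(a). Those of \dl{SHOQ} have no inverses and those of \dl{SHIO} have no concepts $\forall^nS.D$, so both satisfy~(b).

\section{A Tableau Decision Procedure for \dl{SHOIQ}}
\label{sec:calc}

\subsection{The Tableau}

Fix an order on concepts. A set $X$ of concepts is expanded into a finite tree as follows. Take the first member that is either $C\sqcap D$ with a conjunct missing or $C\sqcup D$ with both disjuncts missing. In the former case add $C$ and $D$. In the latter, branch, adding $C$ or $D$. Repeat on every branch. Let $\Sat(X)$ be the set of leaves that contain neither $\bot$ nor a pair $A,\neg A$ or $\{a\},\neg\{a\}$. Every member of $\Sat(X)$ includes $X$, and every element satisfying $X$ satisfies some member of $\Sat(X)$.

For a role $R$ and an individual $a$, put
\begin{align*}
\Trans(X,R)={}&\{C\mid\forall S.C\in X,\ R\preceq S\}\\
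&\cup\{\forall T.C\mid\forall S.C\in X,\ R\preceq T\preceq S,\ T\text{ transitive}\},\\
X_a={}&\{\{a\}\}\cup\mT\cup\{C\mid a{:}C\in\mathcal A\}.
\end{align*}
In a model of $\mathcal R$, every $R$-successor of an element satisfying $X$ satisfies $\Trans(X,R)$.

The \emph{tableau} for $\KB$ is a graph whose nodes, called \emph{states}, are sets of concepts. Equal sets are the same node. The graph has \emph{links} $(X,R,Y)$ and \emph{growth edges} $Y\leadsto Y'$. The ends of both are states, and with $(X,R,Y)$ the \emph{reverse} $(Y,R^-,X)$ is also a link. To \emph{extend $Y$ by $Z$} is to add $Y\leadsto Y'$ for every $Y'\in\Sat(Y\cup Z)$; the state $Y$ stays in the graph. The tableau is the least graph closed under these rules.

\begin{description}
\item[(init)] Each member of each $\Sat(X_a)$ is a state. If $R(a,b)\in\mathcal A$, $X\in\Sat(X_a)$ and $Y\in\Sat(X_b)$, then $(X,R,Y)$ is a link.
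\item[($\geq$)] If a state $X$ contains ${\geq}n\,R.C$, then $(X,R,Y)$ is a link for every $Y\in\Sat(\{C\}\cup\Trans(X,R)\cup\mT)$.
\item[($\forall$)] For a link $(X,R,Y)$, extend $Y$ by $\Trans(X,R)$.
\item[($\forall^n$)] For a link $(X,R,Y)$ with $\forall^nS.C\in X$ and $R\preceq S$, extend $Y$ by $\{C\}$.
\item[(merge)] For links $(X,R,Y)$ and $(X,R',Y')$ with $\forall^nS.C\in X$ and $R,R'\preceq S$, extend $Y$ by $Y'$.
\item[(nom)] If states $Y$ and $Y'$ both contain $\{a\}$ and $\{a\}$ is a subconcept of $\KB$, extend $Y$ by $Y'$.
\item[(keep)] If $(X,R,Y)$ is a link and $Y\leadsto Y'$, then $(X,R,Y')$ is a link.
\end{description}

The calculus is cut-free in the following sense. Apart from the initial markers $\{a\}$, each concept is taken from the input, or is obtained from a concept in a premise by copying, decomposition or $\Trans$. No rule forms a complement. In particular there is no choose rule: the alternative to adding $C$ by ($\forall^n$) is to add nothing.

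Every state includes $\mT$. A state is \emph{named} if it contains some $\{a\}$, and \emph{anonymous} otherwise. A link $(X,R,Y)$ is \emph{stable} if $\Trans(X,R)\subseteq Y$ and $\Trans(Y,R^-)\subseteq X$.

\begin{example}
Let $\KB$ consist of $a{:}\exists r.(\forall r^-.A\sqcup\forall r^-.B)$. Rule ($\geq$) links the state $X_a$ to states $Y_1\ni\forall r^-.A$ and $Y_2\ni\forall r^-.B$. Neither link is stable. Applied to their reverses, ($\forall$) creates $X_a\cup\{A\}$ and $X_a\cup\{B\}$. Then (keep) gives, among others, the stable link $(X_a\cup\{A\},r,Y_1)$. No state ever contains $\neg A$ or $\neg B$.
\end{example}

\subsection{Testing the Tableau}

Two elements may be connected by several roles at once. A \emph{bundle} is a triple $\beta=(X,\rho,Y)$, where $\rho$ is a nonempty set of roles and $(X,R,Y)$ is a stable link for each $R\in\rho$. It has \emph{source} $X$, \emph{target} $Y$ and \emph{reverse} $\beta^-=(Y,\{R^-\mid R\in\rho\},X)$. Suppose that $R\preceq S$ for some $R\in\rho$. Then $\beta$ is
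\begin{itemize}
\item a \emph{witness} for ${\geq}n\,S.C\in X$ if $C\in Y$,
\item an \emph{exception} to $\forall^nS.C\in X$ if $C\notin Y$.
\end{itemize}
We call $\beta$ \emph{harmless} if $\beta^-$ is not an exception to any member of $Y$. A family of bundles with source $X$, possibly with repetitions, \emph{fulfils} $X$ if it has at least $n$ witnesses for each ${\geq}n\,S.C\in X$ and at most $n$ exceptions to each $\forall^nS.C\in X$.

Consider a triple $(\Delta,L,E)$, where $\Delta$ is a countable set, $L$ labels its elements by states, and $E$ is a set of edges $(x,R,y)$ closed under reversal. An element is named or anonymous according to its label. For adjacent, possibly equal, elements $x,y$ put
\[
\beta(x,y)=(L(x),\{R\mid(x,R,y)\in E\},L(y)).
\]
The triple is a \emph{model graph} if:
\begin{enumerate}
\item[(M1)] for each edge $(x,R,y)$, the triple $(L(x),R,L(y))$ is a stable link;
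\item[(M2)] for each individual $a$, exactly one element $x_a$ has $\{a\}$ in its label, and $X_a\subseteq L(x_a)$; moreover $(x_a,R,x_b)\in E$ whenever $R(a,b)\in\mathcal A$;
\item[(M3)] for each $x$, the bundles $\beta(x,y)$, one for each neighbour $y$, fulfil $L(x)$.
\end{enumerate}
We give two tests that look for a finite description of a model graph. Neither creates or changes a state.

\paragraph{The forest test.}
This test is deterministic and is meant for tame $\KB$. A \emph{core} is a triple satisfying (M1) and (M2) in which all elements are named. It has at most $m$ elements, with pairwise different labels. Given a core and a set $B$ of bundles with anonymous targets, we define support as follows.
\begin{itemize}
\item A bundle $\beta=(Z,\rho,X)\in B$ is \emph{supported} if $X$ is fulfilled by a finite family consisting of one copy of $\beta^-$, any number of copies of members of $B$, and at most one harmless bundle with target $L(c)$ for each core element $c$ with $L(c)\neq Z$.
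\item A core element $c$ is \emph{supported} if $L(c)$ is fulfilled by the bundles $\beta(c,c')$, one for each neighbour $c'$ in the core, together with finitely many copies of members of $B$.
\end{itemize}
For each core, start with the set $B$ of all bundles with anonymous targets, and delete unsupported bundles until none is left. The test \emph{succeeds} if, for some core, the remaining set supports all core elements.

\paragraph{The counting test.}
This test is nondeterministic and applies to every $\KB$. Before building the tableau for it, replace each assertion $R(a,b)$ by the equivalent $a{:}\exists R.\{b\}$.

Let $d$ be one plus the sum of all numbers in $\KB$. A \emph{coloured state} is a pair $(X,i)$ of a state and a number $1\leq i\leq2d^2$. A \emph{port} consists of a bundle $\beta=(X,\rho,Y)$, a source $(X,i)$, a target $(Y,j)$ and a mark, \emph{one-way} or \emph{two-way}. The mark one-way is allowed only if $\beta$ is harmless. The reverse $p^-$ of a two-way port $p$ is the two-way port with bundle $\beta^-$ and with source and target exchanged.

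A \emph{star} consists of a coloured state $(X,i)$, its \emph{centre}, and a set of at most $d$ ports with this source and with pairwise different targets, whose bundles fulfil $X$. Let $\mu$ map stars to $\mathbb N\cup\{\infty\}$. A star is \emph{used} if its value is positive. For a port $p$, let $\mu(p)$ be the total value of the stars containing $p$. We call $\mu$ a \emph{certificate} if:
\begin{enumerate}
\item[(C1)] $\mu(p)=\mu(p^-)$ for each two-way port $p$;
\item[(C2)] the target of each one-way port of a used star is the centre of a used star;
\item[(C3)] for each individual $a$, the stars whose state contains $\{a\}$ have total value~$1$, and the state of the used one includes $X_a$.
\end{enumerate}
The test guesses a list of used stars and their values, within the size bound of Lemma~\ref{lem:small}, and verifies (C1)--(C3). It \emph{succeeds} if some guess is a certificate.

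\subsection{Complexity and Main Results}

\begin{lemma}\label{lem:time}
There are $2^{O(N^2)}$ states and bundles, and the tableau can be built in time $2^{O(N^2)}\ell^{O(1)}$. The forest test takes time $2^{O(mN^2)}\ell^{O(1)}$.
\end{lemma}

\begin{proof}
A state contains only subconcepts of $\KB$, markers $\{a\}$, and concepts $\forall T.C$ such that some $\forall S.C$ is a subconcept. These are $O(N^2)$ concepts, and there are at most $2N$ roles. The first sentence follows. A core is determined by the labels $L(x_a)$ and its edges. As $m\leq N$, there are $2^{O(mN^2)}\cdot2^{2Nm^2}=2^{O(mN^2)}$ candidates for a core. Each needs $2^{O(N^2)}$ checks of support.

One check is a system of $p=O(N)$ linear inequalities over $\mathbb N$, one for each number restriction and each core element. The unknowns count copies of bundles, the coefficients are $0$ or $1$, and the right-hand sides have absolute value at most $2^\ell+m$. Add slack variables and delete repeated columns. This gives a system $Ax=b$ with $\nu\leq3^p$ unknowns and coefficients in $\{0,\pm1\}$.

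We solve it by halving $b$ (compare~\cite{JR}). The set $Q=\{Ax\mid x\in\{0,1\}^\nu\}$ lies in $[-\nu,\nu]^p$ and can be computed column by column in time $2^{O(p^2)}$. Allow a step from an integer vector $u$ to $(u-q)/2$ whenever $q\in Q$ and the result is integral. Writing $x$ in binary shows that the system is solvable iff $0$ is reachable from $b$. A vector reached in $j$ steps differs from $b/2^j$ by at most $\nu$ in each coordinate, and $b/2^j\in[-1,1]^p$ for $j\geq\ell+N$. So at most $(\ell+N+1)(2\nu+3)^p$ vectors are reachable, and the search takes time $2^{O(N^2)}\ell^{O(1)}$.
\qed
\end{proof}

The next proof uses two known facts about a system of at most $P$ linear equations that has coefficients and right-hand sides in $\{0,\pm1\}$ and is solvable over $\mathbb N$. It has a solution with at most $2P\log_2(4P)$ nonzero entries~\cite{ES}. If it has $\nu$ unknowns, it has a solution with entries at most $\nu P^{2P+1}$~\cite{Papa}.

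\begin{lemma}\label{lem:small}
If there is a certificate, then there is one whose used stars and values can be written with $2^{O(N^2+\ell)}$ bits.
\end{lemma}

\begin{proof}
Let $P$ be the total number of ports, coloured states and individuals. As $d\leq N2^\ell+1$, we have $P=2^{O(N^2+\ell)}$. There are finitely many stars, so $\mu(p)=\infty$ iff $p$ lies in a star of value $\infty$. Keep at most $P$ stars of value $\infty$, chosen so that every port and every centre of such a star is still represented. Give the other stars of value $\infty$ the value~$0$. The result is a certificate.

Now treat the positive finite values as unknowns over $\mathbb N$. Impose the equations (C1) for the ports with $\mu(p)<\infty$, and the equations (C3). For each centre of one of these stars, also require that the unknowns with this centre have sum at least~$1$. With slack variables, this is a solvable system of the kind described above, and each of its solutions gives a certificate. Apply the first fact, discard the unknowns that are zero, and apply the second. We obtain $O(P\log P)$ used stars, each with at most $d$ ports and a value of $O(P\log P)$ bits.
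\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\KB$ be a \dl{SHOIQ} knowledge base with numbers coded in binary.
\begin{enumerate}
\item $\KB$ is satisfiable iff the counting test succeeds. The tableau and this test take nondeterministic time $2^{O(N^2+\ell)}$.
\item If $\KB$ is tame, in particular if it is in \dl{SHIQ}, \dl{SHOQ} or \dl{SHIO}, then $\KB$ is satisfiable iff the forest test succeeds. The tableau and this test take deterministic time $2^{O(mN^2)}\ell^{O(1)}$.
\end{enumerate}
\end{theorem}

Lemmas~\ref{lem:time} and~\ref{lem:small} give the time bounds. The equivalences are proved in Section~\ref{sec:proofs}. In the following theorem, time refers to multitape Turing machines.

\begin{theorem}\label{thm:lower}
There is $\varepsilon>0$ such that the following hold.
\begin{enumerate}
\item Satisfiability of \dl{SHI} knowledge bases with one individual is not decidable in deterministic time $O(2^{\varepsilon N^2})$.
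\item Satisfiability of \dl{SHOIQ} knowledge bases with one individual and no number above $1$ is not decidable in nondeterministic time $O(2^{\varepsilon N^2})$.
\item Satisfiability of \dl{SHI} knowledge bases is not decidable in deterministic time $2^{o(N^3)}$, unless $\NTIME(n^3)\subseteq\DTIME(2^{o(n^3)})$.
\end{enumerate}
\end{theorem}

\section{Proofs of Soundness and Completeness}
\label{sec:proofs}

\subsection{Soundness}

We show that the tests do not reject a satisfiable input. In a model graph, a \emph{witness set} of $x$ is a finite set $W(x)$ of neighbours such that the bundles $\beta(x,y)$, $y\in W(x)$, include at least $n$ witnesses for each ${\geq}n\,R.C\in L(x)$. Given witness sets, a \emph{descent} is a sequence $x_0,\dots,x_k$ with $k\geq1$ such that $x_0$ is named, $x_{i+1}\in W(x_i)$ for $i<k$, and, for $0<i<k$, the element $x_i$ is anonymous and $x_{i+1}\neq x_{i-1}$.

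\begin{lemma}\label{lem:run}
If $\KB$ is satisfiable, then there is a model graph. If $\KB$ is also tame, the graph and its witness sets can be chosen so that:
\begin{enumerate}
\item[(F)] for each descent $x_0,\dots,x_k$ with $k\geq2$ and $x_k$ named, $\beta(x_{k-1},x_k)$ is harmless.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mI$ be a model of $\KB$. We build a sequence of finite triples $(\Delta,L,E)$, each with a map $h$ from $\Delta$ to the domain of $\mI$. The invariant is:
\begin{itemize}
\item each $L(x)$ is a state and $h(x)\in L(x)^\mI$;
\item for each edge $(x,R,y)$, the triple $(L(x),R,L(y))$ is a link and $(h(x),h(y))\in R^\mI$.
\end{itemize}
Initially the elements are the individuals, $h(a)=a^\mI$, and $L(a)$ is a member of $\Sat(X_a)$ true at $a^\mI$. The edges are given by the role assertions. Edges are always added together with their reverses.

If $h(y)\in Z^\mI$, to \emph{add $Z$ to $y$} is to replace $L(y)$ by a member of $\Sat(L(y)\cup Z)$ true at $h(y)$. There are four kinds of steps.
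\begin{enumerate}
\item[(s1)] If ${\geq}n\,R.C\in L(x)$, create $n$ new elements and let $h$ map them to different $R$-successors of $h(x)$ in $C^\mI$. Each new element $y$ gets the edge $(x,R,y)$ and a label in $\Sat(\{C\}\cup\Trans(L(x),R)\cup\mT)$ true at $h(y)$. We call $x$ a \emph{creator} of~$y$.
\item[(s2)] For an edge $(x,R,y)$, add $\Trans(L(x),R)$ to $y$.
\item[(s3)] For an edge $(x,R,y)$ with $\forall^nS.C\in L(x)$, $R\preceq S$ and $h(y)\in C^\mI$, add $\{C\}$ to $y$.
\item[(s4)] Let $h(y)=h(y')$. Suppose that $L(y)$ and $L(y')$ share some $\{a\}$, or that there are edges $(x,R,y)$ and $(x,R',y')$ with $\forall^nS.C\in L(x)$ and $R,R'\preceq S$. Identify $y$ with $y'$, also in edges and in the creator relation, and give the result the label $L(y)\cup L(y')$.
\end{enumerate}

Step (s1) preserves the invariant by rule ($\geq$). In the other steps, each label changes along a growth edge supplied by ($\forall$), ($\forall^n$), (merge) or (nom). For (s4) this needs two remarks. The set $L(y)\cup L(y')$ is fully expanded and true at $h(y)$, so it is the only member of its own $\Sat$. Also, if two different elements share $\{a\}$, one of them received it as a subconcept of $\KB$, so (nom) applies. After a label has changed, (keep) supplies the links for all incident edges; a loop needs two applications.

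Let an element stand, at later stages, for the element into which it has been merged. Then a step, once enabled, stays enabled. Proceed in infinitely many rounds, performing in each round all steps enabled at its start. The limit consists of all elements ever created, modulo eventual identification, and of all edges between them. Labels grow within a finite set, so each element has a final label. Any finitely many elements and edges of the limit are present, with their final labels, at some stage. Hence the invariant holds in the limit.

The limit satisfies (M1) by (s2), and (M2) by the initialisation and (s4). The $n$ elements created by one step (s1) have different images under $h$, so they are never identified and give $n$ witnesses. Now let $\forall^nS.C\in L(x)$ and consider the elements $y$ for which $\beta(x,y)$ is an exception to it. Their images are $S$-successors of $h(x)$. These images lie outside $C^\mI$ by (s3) and are pairwise different by (s4). So there are at most $n$ such elements, and (M3) holds.

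Let $W(x)$ consist, for each ${\geq}n\,R.C\in L(x)$, of the elements created at $x$ by one step (s1) for this concept. It remains to prove (F) for tame $\KB$.

\emph{Case (a).} Here an element becomes named only by identification with a named one, and different elements never share any $\{a\}$. We claim that at each stage the adjacency graph consists of the named elements, with arbitrary edges among them, and of disjoint trees of anonymous elements, each attached by its root to one named element. Only (s4) could destroy this shape. It identifies two neighbours of some $x$. These are two named elements, or two children of $x$, or a child and the parent of an anonymous $x$, or a child of a named $x$ and a named element. In each case the merged element takes over the children of both, and the shape is preserved. In a graph of this shape, a walk that steps from a named element to an anonymous one and never turns straight back stays inside one tree. A descent as in (F) would give a walk contradicting this at some stage. So (F) holds vacuously.

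\emph{Case (b).} Let $(z,R,y)$ be an edge with $y$ anonymous and $R\preceq S$, where $S$ occurs in a subconcept $\forall^nS.C$. The edge does not stem from the ABox. By (b), it is not the reverse of an edge made by (s1). So it was itself made by (s1), and $z$ is a creator of $y$.

Consequently, when (s4) identifies two anonymous elements, $x$ is a creator of both. By induction, each anonymous element has exactly one creator at each stage, and hence also in the limit. In (F), the creator of $x_{k-1}$ is $x_{k-2}$. If $\beta(x_k,x_{k-1})$ were an exception, then $x_k$ would be a creator of $x_{k-1}$ too. This contradicts $x_k\neq x_{k-2}$.
\qed
\end{proof}

\begin{lemma}\label{lem:forest}
If $\KB$ is tame and satisfiable, then the forest test succeeds.
\end{lemma}

\begin{proof}
Take the model graph of Lemma~\ref{lem:run}. Its named elements form a core. Let $B_0$ be the set of bundles $\beta(x,y)$ such that $y$ is anonymous and some descent ends with $x,y$.

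For such a pair, the bundles $\beta(y,z)$ with $z\in W(y)\cup\{x\}$ fulfil $L(y)$. For $z=x$ we get the reverse of $\beta(x,y)$. Every other $z$ prolongs the descent. If it is anonymous, then $\beta(y,z)\in B_0$. If it is named, then $\beta(y,z)$ is harmless by (F), and $L(z)\neq L(x)$ by (M2). So $B_0$ supports each of its members. It also supports each named $c$: use the named neighbours of $c$ and the anonymous members of $W(c)$. Support is monotone in $B$, so no member of $B_0$ is ever deleted.
\qed
\end{proof}

\begin{lemma}\label{lem:cert}
If there is a model graph, then there is a certificate.
\end{lemma}

\begin{proof}
For each $x$ choose a set $D(x)$ of at most $d$ neighbours that contains a witness set and every $y$ for which $\beta(x,y)$ is an exception. Call $x$ and $y$ \emph{partners} if $y\in D(x)$ and $x\in D(y)$.

Join two different elements if they have a common partner. This countable graph has degree at most $d(d-1)$, so it has a proper colouring with the colours $1,\dots,d^2$. For each state $Y$, let $n_Y=\min(d,|L^{-1}(Y)|)$. Recolour $n_Y$ elements labelled $Y$ with different colours from $d^2+1,\dots,d^2+d$. The partners of any element still have pairwise different coloured states, and at least $n_Y$ coloured states $(Y,j)$ now occur.

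We give each $x$ a star centred at its coloured state, with one port for each $y\in D(x)$. This port has the bundle $\beta(x,y)$. If $y$ is a partner of $x$, the port is two-way and its target is the coloured state of $y$. Otherwise $x\notin D(y)$, so $\beta(x,y)$ is harmless. We then make the port one-way, and take as its target any occurring coloured state $(L(y),j)$ that is not the target of another port of $x$. There are enough of these, because at most $n_Y$ members of $D(x)$ are labelled $Y$.

Let $\mu$ count the elements with each star. Passing from an element with a two-way port $p$ to the corresponding partner is a bijection onto the elements with port $p^-$. This gives (C1). Condition (C2) holds by construction, and (C3) follows from (M2).
\qed
\end{proof}

\begin{corollary}[Soundness]
If $\KB$ is satisfiable, then the counting test succeeds. If $\KB$ is also tame, so does the forest test.
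\end{corollary}

This follows from Lemmas~\ref{lem:run}--\ref{lem:cert} and Lemma~\ref{lem:small}.

\subsection{Completeness}

\begin{lemma}\label{lem:build}
If either test succeeds, then there is a model graph.
\end{lemma}

\begin{proof}
Suppose that the forest test succeeds with some core and final set $B$. Fix a supporting family for each core element and each member of $B$. To \emph{join} $x$ to $y$ by $(X,\rho,Y)$ is to add the edges $(x,R,y)$ for $R\in\rho$, and their reverses.

Start from the core. For each copy of a member $\beta$ of $B$ in the family of a core element, create a child labelled by the target of $\beta$, and join the core element to it by $\beta$. Treat the child in the same way, using the family of $\beta$, and also join it to core elements by the harmless bundles chosen for them in that family. Continue indefinitely.

Conditions (M1) and (M2) are immediate. Because of the requirement $L(c)\neq Z$, no pair is joined twice. So the bundles at an anonymous element form exactly its supporting family. A core element has, besides its supporting family, only reverses of harmless bundles, which are not exceptions. Hence (M3) holds.

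Now let $\mu$ be a certificate. Take $\mu(\sigma)$ elements for each star $\sigma$, countably many for $\infty$, labelled by the state of its centre. We let each port of each element point to one element. For each pair $\{p,p^-\}$ of two-way ports, (C1) gives a bijection between the elements having $p$ and those having $p^-$; take the identity if $p=p^-$. Corresponding elements point to each other through these ports. By (C2), a one-way port can point to an element whose centre is its target. Whenever a port of $x$ points to $y$, join $x$ to $y$ by its bundle.

Condition (M1) is clear. Condition (M2) follows from (C3), as there are no role assertions. The ports of $x$ have different targets, so they point to different elements and provide enough witnesses. Suppose that $\beta(x,y)$ is an exception to $\forall^nS.C$, because of an edge $(x,R,y)$ with $R\preceq S$. This edge does not come from a one-way port of $y$, whose bundle is harmless. If it comes from a two-way port of $y$, it also comes from the reverse port of $x$. So $x$ has a port that points to $y$ and whose bundle is an exception to $\forall^nS.C$. There are at most $n$ such ports, and (M3) follows.
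\qed
\end{proof}

\begin{lemma}[Completeness]
If either test succeeds, then $\KB$ is satisfiable.
\end{lemma}

\begin{proof}
Take a model graph $(\Delta,L,E)$ from Lemma~\ref{lem:build}. Define $\mI$ on $\Delta$ by $a^\mI=x_a$ and $A^\mI=\{x\mid A\in L(x)\}$. Put $(x,y)\in S^\mI$ iff
\begin{enumerate}
\item[(i)] there is an edge $(x,R,y)$ with $R\preceq S$, or
\item[(ii)] for some transitive $T\preceq S$, there is a nonempty path from $x$ to $y$ whose roles are all $\preceq T$.
\end{enumerate}
This definition respects inverses and role inclusions. For transitive $S$, the relation $S^\mI$ is given by the nonempty paths with roles $\preceq S$, so it is transitive. For simple $S$, only (i) applies.

We show by induction on $C$ that $C\in L(x)$ implies $x\in C^\mI$. Literals and Boolean connectives are covered by the definition of $\Sat$ and by (M2).

Let $\forall S.D\in L(x)$ and $(x,y)\in S^\mI$. In case (i), stability gives $D\in L(y)$. In case (ii), stability puts both $D$ and $\forall T.D$ into each label after the first on the path. In both cases $y\in D^\mI$ by induction.

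For ${\geq}n\,S.D$, use the witnesses given by (M3). For $\forall^nS.D$, each $S$-successor $y\notin D^\mI$ has $D\notin L(y)$ by induction. As $S$ is simple, $\beta(x,y)$ is then an exception, so there are at most $n$ such $y$.

Finally, every state includes $\mT$, and (M2) covers the ABox.
\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of the Lower Bounds}
\label{sec:lower}

We make $O(k)$ symbols of \dl{SHI} maintain about $k^2$ bits at each element. The bits are arranged in rows. Each row has its own symmetric and transitive role and is constant on the classes of that role. A common superrole lets one set of axioms enforce this for all rows at once.

\subsection{Simulating Quadratic Space}

A \emph{track machine} is an alternating Turing machine of the following form. It is run with a parameter $z=z_0\dots z_{k-1}\in\{0,1\}^k$, $k\geq2$, on a circular tape of $k(k+1)$ cells. Each cell has $c$ bits, one on each \emph{track}, where $c$ depends only on the machine. Each control state $q$ is assigned a track $h(q)$. In $q$, with the head at cell $p$, the machine \emph{observes} three bits: the bit of the cell on track $h(q)$, whether $p=0$, and $z_{p\bmod k}$.

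The transitions available depend on $q$ and the observation. A transition $\delta$ from $q$ leads to a control state $q_\delta$ and is of one of two kinds:
\begin{itemize}
\item it overwrites the observed tape bit, in which case $h(q_\delta)=h(q)$ and the head displacement is $\lambda_\delta=0$;
\item it leaves the tape unchanged and moves the head by $\lambda_\delta\in\{-1,0,1\}$.
\end{itemize}
A universal configuration without successors accepts, and an existential one rejects. A \emph{start configuration} has one of several designated start states, the head at cell $0$, and an arbitrary tape. All computations from start configurations are required to halt.

A word $\alpha$ of length $n<k/2$ is supplied as $z=1\alpha_1\dots1\alpha_n0\dots0$. Since the machine can recognise cell $0$, it can clear some tracks and use them as work space. It can therefore perform any halting alternating computation in space $O(k^2)$ on $\alpha$ and the contents of its other tracks.

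A \emph{network} is a nonempty set with binary relations $g_1,\dots,g_c$ and an accepting start configuration $\kappa(x)$ for each element $x$, such that $\kappa(x)$ and $\kappa(y)$ agree on track $h$ whenever $(x,y)\in g_h$.

\begin{lemma}\label{lem:sim}
Fix a track machine. From $z$ one can compute in polynomial time an RBox and a TBox of \dl{SHI} with $O(k)$ symbols, containing a concept name $U$, pairwise disjoint concept names $Q_q$ and simple roles $g_1,\dots,g_c$, such that:
\begin{enumerate}
\item in each model $\mI$ with $U^\mI\neq\emptyset$, the set $U^\mI$ with the restrictions of the $g_h^\mI$ is a network for some $\kappa$ such that $x\in Q_q^\mI$ for the control state $q$ of $\kappa(x)$;
\item each network arises in this way from a model in which every $g_h^\mI$ is contained in $U^\mI\times U^\mI$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify cell $p$ with $(i,j)=(p\bmod k,\ p\bmod(k+1))$. This is a bijection, and a head move adds $\lambda_\delta$ to both coordinates. The \emph{row} $\iota=(h,i)$ consists of the bits on track $h$ of the cells $(i,0),\dots,(i,k)$. In control state $q$ at cell $(i,j)$, the \emph{scanned row} is $(h(q),i)$.

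For each row $\iota=(h,i)$, the RBox has the axioms
\[
\begin{gathered}
t_\iota\circ t_\iota\sqsubseteq t_\iota,\quad t_\iota^-\sqsubseteq t_\iota,\quad t_\iota\sqsubseteq s,\quad r_\iota\sqsubseteq t_\iota,\quad r_\iota\sqsubseteq r,\\
g_h\sqsubseteq t_\iota,\quad v\sqsubseteq t_\iota,\quad v\sqsubseteq e,\quad w_\iota\sqsubseteq e.
\end{gathered}
\]
We also need $w_\iota\preceq t_{\iota'}$ exactly for $\iota'\neq\iota$. To get this with $O(k)$ axioms, number the rows consecutively and add the following, omitting axioms with an index out of range:
\[
u_\iota\sqsubseteq t_\iota,\quad u_\iota\sqsubseteq u_{\iota-1},\quad w_\iota\sqsubseteq u_{\iota-1},\quad
u'_\iota\sqsubseteq t_\iota,\quad u'_\iota\sqsubseteq u'_{\iota+1},\quad w_\iota\sqsubseteq u'_{\iota+1}.
\]

Write $C^1=C$ and $C^0=\neg C$. The names $A_0,\dots,A_k$ spell a row, $F$ marks the elements that store rows, and $H_i,K_j$ give the head position. For $o\in\{0,1\}^3$ let
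\[
O_o=\Bigl(\bigsqcup_j(K_j\sqcap A_j)\Bigr)^{o_1}\sqcap(H_0\sqcap K_0)^{o_2}\sqcap\Bigl(\bigsqcup_{i:\,z_i=1}H_i\Bigr)^{o_3}.
\]
The TBox has the following axioms, for all indices and all $b\in\{0,1\}$.
\begin{enumerate}
\item[(1)] $U\sqsubseteq\exists t_\iota.F$ and $F\sqcap A_j^b\sqsubseteq\forall s.(\neg F\sqcup A_j^b)$.
\item[(2)] $Q_q\sqcap H_i\sqsubseteq\exists r_{(h(q),i)}.F$ and $A_j^b\sqsubseteq\forall r.A_j^b$.
\item[(3)] The $Q_q$ are pairwise disjoint. $U$ implies $H_0$, $K_0$, the negations of the other $H_i$ and $K_j$, and the disjunction of the $Q_q$ over the start states.
\item[(4)] $Q_q\sqcap O_o$ implies the conjunction (for universal $q$) or the disjunction (for existential $q$) of the names $G_\delta$, over the transitions $\delta$ available for $q$ and~$o$.
\item[(5)] $G_\delta\sqcap H_i\sqsubseteq\exists R.(D_\delta\sqcap Q_{q_\delta})$, where $R=w_{(h(q_\delta),i)}$ if $\delta$ writes and $R=v$ otherwise.
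\item[(6)] $D_\delta\sqcap\exists e^-.H_i^b\sqsubseteq H_{i+\lambda_\delta}^b$ and $D_\delta\sqcap\exists e^-.K_j^b\sqsubseteq K_{j+\lambda_\delta}^b$, with indices modulo $k$ and $k+1$.
\item[(7)] If $\delta$ writes $b'$: $D_\delta\sqcap K_j\sqsubseteq A_j^{b'}$ and $D_\delta\sqcap\neg K_j\sqcap\exists e^-.A_j^b\sqsubseteq A_j^b$.
\end{enumerate}
There are $O(k)$ axioms of constant size and a constant number of size $O(k)$.

\emph{Assertion 1.} Consider a model. Any two $t_\iota$-successors of an element $x$ are related by $t_\iota$, and hence by $s$. By (1), those in $F$ all spell the same row. If there is one, call this \emph{row $\iota$ of $x$}. Elements related by $t_\iota$ have the same $t_\iota$-successors, and so the same row $\iota$.

Say that $x$ \emph{represents} a configuration if the names $Q_q,H_i,K_j$ true at $x$ are exactly those of its control state and head position, and all rows of $x$ exist and form its tape. By (1) and (3), each element of $U$ represents a start configuration. Two such elements related by $g_h$ agree on track $h$.

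Let $x$ represent a configuration. By (2), the names $A_j$ at $x$ spell the scanned row, so $x$ satisfies $O_o$ for the actual observation $o$. By (4), $x$ satisfies $G_\delta$ for all, or for some, available $\delta$, as the control state requires. For such a $\delta$, let $y$ be the successor given by (5). By (3), (5) and (6), it has the right control state and head position.

If $\delta$ does not write, then $v$ preserves all rows. If it writes in row $\iota$, then $w_\iota$ preserves the other rows. In that case the names $A_j$ at $y$ spell the updated row by (7), and this is row $\iota$ of $y$ by (2). Thus $y$ represents the $\delta$-successor. By induction on the height of the computation tree, each represented configuration reachable from a start configuration is accepting.

\emph{Assertion 2.} Given a network, make each element $x$ the root of its own copy of an accepting computation tree for $\kappa(x)$, and let $U$ be the set of roots. At a tree node, let $Q_q,H_i,K_j$ describe its configuration and let the $A_j$ spell its scanned row. Let $D_\delta$ hold if the node was reached by $\delta$, and $G_\delta$ if it has a $\delta$-child. Connect it to its children by the roles named in (5).

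Attach to each node a new $r_\iota$-successor for its scanned row $\iota$. Attach to each root a new $t_\iota$-successor for every row $\iota$. These new elements satisfy $F$, spell the row in question, and satisfy no other concept names. Keep the relations $g_h$ of the network, and close all roles under the RBox. This adds no pair to any $g_h$.

Each edge that contributes to $t_\iota$ joins two nodes whose tapes agree on row $\iota$, or a node and an $F$-element spelling its row $\iota$. Each $F$-element meets just one of the relations $t_\iota$, and $s$ is their union. So $F$-elements related by $s$ spell the same row, and (1) holds. The only $r$-successor of a node is the $F$-element for its scanned row, and its only possible $e$-predecessor is its parent. With this, (2)--(7) follow directly from the labelling.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In each part, $\alpha$ is an input of length $n$, and $k$ is a sufficiently large constant multiple of $n$. All knowledge bases below have $N=O(n)$ symbols and are computable in polynomial time.

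\paragraph{Assertion 1.}
By the time hierarchy theorem~\cite{HaSt}, there is a language $\mathcal L$ in $\DTIME(2^{3n^2})$ that is not decidable in time $O(2^{n^2})$. Deterministic time $2^{O(n^2)}$ equals alternating space $O(n^2)$~\cite{CKS}, and a step counter makes all computations halt. So some track machine with one start state clears its tape and accepts iff $\alpha\in\mathcal L$. By Lemma~\ref{lem:sim}, its axioms together with $a{:}U$ are satisfiable iff $\alpha\in\mathcal L$. For small $\varepsilon$, an algorithm with time $O(2^{\varepsilon N^2})$ would decide $\mathcal L$ in time $O(2^{n^2})$, a contradiction.

\paragraph{Assertion 2.}
By the nondeterministic hierarchy theorem~\cite{SFM}, some $\mathcal L\in\NTIME(2^{3n^2})$ is not accepted in nondeterministic time $O(2^{n^2})$. We use the standard encoding of one-tape computations by Wang tiles. It gives a fixed set of tiles and a power of two $\theta=2^{O(n^2)}$, $\theta\geq4$, such that $\alpha\in\mathcal L$ iff the torus $\mathbb Z_\theta^2$ has a tiling in which each point carries a tile \emph{allowed} there. The allowed tiles fix the initial configuration, the borders and acceptance in the last row. They can be determined from $\alpha$ and the point in space $O(n^2)$.

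Split the edges of the torus, by direction and parity, into four perfect matchings numbered $1,\dots,4$. Take a track machine with start states $\mathit{origin}$, $\mathit{even}$ and $\mathit{odd}$ that accepts iff:
\begin{itemize}
\item for $h\leq4$, track $h$ holds the code of an edge of matching $h$ and of a tile colour;
\item the four edges meet at one point, and the colours form a tile allowed there;
\item the start state tells correctly whether this point is the origin, another point with even coordinate sum, or a point with odd coordinate sum.
\end{itemize}
As in~\cite{Tobies}, functionality and one nominal now enforce the grid. To the axioms of Lemma~\ref{lem:sim} add $a{:}(U\sqcap Q_{\mathit{origin}})$ and $U\sqcap Q_{\mathit{origin}}\sqsubseteq\{a\}$, and, for $h\leq4$ and $b\in\{0,1\}$,
\[
g_h^-\sqsubseteq g_h,\qquad U\sqsubseteq{\leq}1\,g_h.\top,\qquad U\sqcap Q_{\mathit{odd}}^b\sqsubseteq\exists g_h.(U\sqcap Q_{\mathit{odd}}^{1-b}).
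\]

A tiling gives a network on the torus, with the matchings as $g_1,\dots,g_4$ and the other relations empty. The model provided by Lemma~\ref{lem:sim} satisfies the new axioms when $a$ is the origin.

Conversely, in a model each $x\in U^\mI$ determines a point $\pi(x)$ and a tile allowed there. For $h\leq4$, the relation $g_h$ is an involution on $U^\mI$. The elements $x$ and $g_h(x)$ share track $h$ and have different parities, so their points are the two ends of an edge of matching $h$. Hence the fibres of $\pi$ over adjacent points have equal size. The fibre over the origin is $\{a^\mI\}$, so $\pi$ is a bijection. The shared tracks make adjacent tiles match. The knowledge base is therefore satisfiable iff $\alpha\in\mathcal L$, and we conclude as before.

\paragraph{Assertion 3.}
Let a nondeterministic machine with $\tau$ tapes accept $\mathcal L$ in time $O(n^3)$, idling after it halts. We use a computation graph in the manner of~\cite{HPV}. Divide time into $O(n)$ \emph{phases} of $n^2$ steps. Divide the tapes into \emph{blocks} of $n^2$ cells, with the input inside the block scanned first. A \emph{schedule} lists the block of each head at the start of each phase. During a phase, a head stays in its \emph{window}, formed by that block and the two adjacent ones. So there are $2^{O(n)}$ possible schedules.

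Given a schedule, form a multigraph on the phases. One edge leads from each phase to the next and carries the control state and the head offsets. For each block in a window of a phase, one edge leads to the next phase, if any, that has this block in a window; it carries the contents of the block. The degree is at most $6\tau+2$. So the edges can be numbered greedily from $1$ to $12\tau+3$ in such a way that edges with a common end get different numbers.

Assign to each phase $f$ a start state $q_f$. It records the number, direction and meaning of each incident edge, whether $f$ is first or last, and by how many blocks each head must move. The number of possibilities is constant. From $q_f$, the track machine reads the data of each incident edge from the track with its number. Data without an incoming edge take their initial values. The machine then simulates $n^2$ steps nondeterministically. It accepts iff the result agrees with the outgoing data and with the schedule, and is accepting if $f$ is last.

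Take an individual $a_f$ with the assertion $a_f{:}(U\sqcap Q_{q_f})$ for each phase. Add $g_h(a_f,a_{f'})$ for each edge from $f$ to $f'$ with number $h$. By Lemma~\ref{lem:sim}, this knowledge base is satisfiable iff data can be put on the edges so that all phases accept. This holds iff there is an accepting run with the given schedule. An algorithm with time $2^{o(N^3)}$, applied to all schedules, would decide $\mathcal L$ in time $2^{O(n)}\cdot2^{o(n^3)}=2^{o(n^3)}$.
\qed

\section{Conclusions}
\label{sec:conc}

One cut-free calculus gives complexity-optimal procedures for \dl{SHOIQ}, \dl{SHIQ}, \dl{SHOQ} and \dl{SHIO} under binary coding. Its graph is always built deterministically, and only the final test differs. With one individual and numbers of $O(N^2)$ bits, the exponent $\Theta(N^2)$ is exact: deterministically for every class between \dl{SHI} and the tame knowledge bases, and nondeterministically for \dl{SHOIQ}. The cubic lower bound for arbitrary ABoxes is conditional.

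Unlike the procedure of~\cite{SHI}, ours does not propagate statuses while the graph is being built, and it has not been implemented. Interleaving the tests with the expansion is the natural next step.

\end{document}
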